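# One Inequality for Learning in Myopic Tandem Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a line try to identify a binary state of the world. Each sees her predecessor's message and a private signal, and sends the message that minimizes her own expected cost. Given the state, the signals are independent and identically distributed, and their two possible laws are mutually absolutely continuous. For three-valued messages, Dia proved that the network learns in probability when the likelihood ratio of the signals is unbounded in both directions, and that it does not learn when the ratio is bounded. We derive both statements from one elementary inequality, each by a single substitution. The proof uses no posterior beliefs, threshold rules, Markov chains or compactness. It covers any finite message set in which each state has its own unique cost-free message, and it shows that unboundedness in both directions is necessary as well as sufficient. For unbounded signals whose tails satisfy a doubling condition, the same inequality also gives almost sure learning.

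# 1 Introduction

## 1.1 Motivation

A tandem network passes on everything it knows through one short message. Whether the messages eventually become correct depends on a contest between two sources of evidence. A sufficiently strong private signal should override the predecessor's message, and a sufficiently reliable message should override the private signal.

The first effect produces learning and the second obstructs it. Existing proofs analyze them separately. We treat them as two cases of one calculation.

## 1.2 Problem Statement

We work in the model of Dia [Dia09], where a myopic agent may guess either state or pay a fixed cost to abstain. The main result of that thesis is the following dichotomy.

- With bounded likelihood ratios, the network learns neither almost surely nor in probability [Dia09, Theorems 1 and 2].
- With likelihood ratios unbounded in both directions, it learns in probability, with three messages or with any finite number $D\ge2$ of them [Dia09, Theorems 3 and 4].

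Our aim is a short, self-contained proof of all these statements.

## 1.3 Contributions

Lemma 1 bounds the change in an agent's expected cost when she overrides a decision rule on some event. Overriding her optimal rule with her predecessor's message gives the negative half of the dichotomy (Theorem 1). Overriding her predecessor's message on a set of signals gives the positive half (Theorem 2).

Both deviations are familiar, and Section 2 credits them. Our contribution is to express them as one inequality from which each conclusion follows by taking a limit. The argument is the same for every finite number of messages and every way of breaking ties. It also rules out learning when the likelihood ratio is bounded on only one side.

Theorem 3 is a by-product, and is not needed for the dichotomy. It establishes almost sure learning for unbounded signals that satisfy a doubling condition.

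## 1.4 Outline

Section 2 reviews earlier proofs. Section 3 sets up the model, and Section 4 gives the definitions and the inequality. Section 5 proves the theorems, and Section 6 concludes.

# 2 Background and Prior Work

## 2.1 Decentralized Hypothesis Testing

Cover [Cov69] introduced hypothesis testing with a finite memory, together with the distinction between bounded and unbounded likelihood ratios. The observation that myopic agents with bounded signals stop correcting a sufficiently reliable message goes back to that work. Papastavrou and Athans [PA92] proved the dichotomy for myopic agents with two messages.

With bounded signals and two messages, even centrally designed rules fail to learn [DOT13]. With three messages, designed rules can succeed [Kop75]. A proof of the negative half for three messages must therefore use myopia.

Dia [Dia09] treats bounded signals with a Markov chain argument for almost sure learning, and with estimates of posterior probabilities for learning in probability. For unbounded signals, she lets an agent copy unless her signal exceeds a threshold. She then assumes a positive lower bound on the costs, and tunes the threshold to that bound to reach a contradiction. This is the closest work to ours. Our Theorem 1 rests on her observation that an error which is always copied cannot become less likely, and our Theorem 2 uses her deviation.

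## 2.2 Social and Observational Learning

When all past actions are visible, bounded signals can lead to incorrect herds [Ban92, BHW92], while unbounded signals lead to learning [SS00]. For partial observation, the standard tool is the *improvement principle*: an agent can match the performance of someone she observes by copying, and can do better by using her signal. It was developed in [BF04] and [ADLO11]. The latter paper builds an explicit improvement function for binary actions from the distributions of private beliefs.

Kartik, Lee, Liu and Rappoport [KLLR24] extend the principle to general states, actions and networks by continuity and compactness. Their results contain the positive half of the dichotomy. Their notion of learning ranges over all priors, so the converse in their characterization gives failure at some prior.

The shortest treatment of the negative half that we know is Chen's induction on posterior odds [Che26, Proposition 1]. It covers more networks than the tandem and gives an explicit error bound. It is stated for two actions and uses bounds on both sides of the likelihood ratio.

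## 2.3 Summary of Previous Proofs

Table 1 compares the ingredients of these proofs. Several of the cited works use their tools to handle more general networks, whereas we consider only the tandem.

| Proof | Messages | Failure of learning | Learning |
|---|---|---|---|
| [Dia09] | three; any $D$ for learning | two posterior estimates and a case analysis | monotonicity lemma, probability tree, tuned threshold, contradiction |
| [ADLO11] | two | bounds on social beliefs | threshold rules and an improvement function |
| [KLLR24] | general | choice of a stationary prior | continuity and compactness |
| [Che26] | two | induction on posterior odds | unbounded case not treated |
| This paper | any finite number | Lemma 1 with $N=M_{t+1}$ | Lemma 1 with $N=M_t$ |

*Table 1: Ingredients of the proofs.*

# 3 The Model

## 3.1 The Network: Agents and Interaction

The state $H$ is $0$ or $1$, with equal probabilities. We write $\mathbb P_j$ for probability conditional on $H=j$. **Throughout, $j$ denotes either state and $k=1-j$ denotes the other.**

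Under $\mathbb P_j$, the private signals $X_1,X_2,\dots$ are independent with common law $\mu_j$. The laws $\mu_0$ and $\mu_1$ have the same null sets. Messages lie in a finite set that contains $0$ and $1$. We put $M_0=0$, and agent $t$ sends
$$M_t=\gamma_t(X_t,M_{t-1}).$$
All decision rules and sets of signals are understood to be measurable.

Since $M_t$ is a function of $X_1,\dots,X_t$, we have two basic facts.

- **(A)** Under either state, $M_t$ and $X_{t+1}$ are independent.
- **(B)** If $\mathbb P_j(M_t=m)>0$, then $\mathbb P_k(M_t=m)>0$. Indeed, the $t$-fold products of $\mu_0$ and $\mu_1$ have the same null sets.

## 3.2 The Decision Problem

Sending $m$ in state $j$ costs $J(m,j)$. We assume that, for some $c>0$,
$$J(j,j)=0,\qquad c\le J(m,j)\le1\quad\text{for } m\ne j. \tag{3.1}$$
Dia's ternary model is the case where a wrong guess costs $1$ and a third message $*$ costs $c<1/2$. Her $D$-valued model also satisfies (3.1), once the messages are relabeled so that the cost-free message in state $1$ is called $1$.

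**Definition 1.** The network is *myopic* if each $\gamma_t$ minimizes $\mathbb E[J(\gamma(X_t,M_{t-1}),H)]$ over all rules $\gamma$. Ties may be broken arbitrarily. We write $\zeta_t=\mathbb E[J(M_t,H)]$.

This setting includes randomized rules, because a state-independent random seed can be appended to each signal without changing its likelihood ratio. It also includes unequal priors $\pi_0,\pi_1>0$: the costs $\pi_jJ(m,j)$ satisfy (3.1) with a smaller $c$, and give the same myopic rules under equal priors.

# 4 Learning: Definitions and the Basic Inequality

## 4.1 Almost Sure Learning vs. Learning in Probability

**Definition 2.** The network *learns in probability* if $\mathbb P_j(M_t=j)\to1$ for $j=0,1$. It *learns almost surely* if $\mathbb P_j(M_t=j\text{ for all large }t)=1$ for $j=0,1$.

Almost sure learning implies learning in probability.

## 4.2 Bounded vs. Unbounded Private Signals

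Let $L_j=d\mu_j/d\mu_k$, so that $L_0=1/L_1$.

**Definition 3.** The signals are *bounded* if both $L_0$ and $L_1$ are essentially bounded, and *unbounded* if neither is.

The signals are unbounded if and only if
$$\inf_{S\text{ non-null}}\ \frac{\mu_k(S)}{\mu_j(S)}=0\qquad\text{for } j=0,1. \tag{4.1}$$
To see this, fix $\rho>0$. If the set $\{L_j>\rho\}$ is non-null, its ratio is at most $1/\rho$. If it is null, every ratio is at least $1/\rho$.

## 4.3 Override Strategies

**Lemma 1.** *In a myopic network, let $N=\gamma(X_{t+1},M_t)$ for any rule $\gamma$. Let $E$ be an event, determined by $(X_{t+1},M_t)$, on which $N\ne j$. Then*
$$c\,\mathbb P_j(E)\ \le\ \mathbb P_k(E)+2\big(\mathbb E[J(N,H)]-\zeta_{t+1}\big).$$

*Proof.* Agent $t+1$ could send $j$ on $E$ and $N$ elsewhere. On $E$, this saves at least $c$ if $H=j$, and adds at most $1$ if $H=k$. Her optimal rule does at least as well, so
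$$\zeta_{t+1}\le \mathbb E[J(N,H)]-\tfrac c2\,\mathbb P_j(E)+\tfrac12\,\mathbb P_k(E).\qquad\square$$

# 5 Learning With Finitely Many Messages

The theorems below concern the model of Section 3.

## 5.1 Learning: The Bounded Likelihood Ratio Case

**Theorem 1.** *If a myopic network learns in probability, then its signals are unbounded. Thus, if either $L_0$ or $L_1$ is essentially bounded, the network learns neither in probability nor almost surely.*

*Proof.* Fix $j$, and let $S_t=\{x:\gamma_{t+1}(x,j)\ne j\}$ be the set of signals on which agent $t+1$ abandons the message $j$. Apply Lemma 1 with $N=M_{t+1}$ and $E=\{M_t=j,\ X_{t+1}\in S_t\}$. By (A),
$$c\,\mathbb P_j(M_t=j)\,\mu_j(S_t)\ \le\ \mathbb P_k(M_t=j)\,\mu_k(S_t). \tag{5.1}$$
Learning gives $\mathbb P_j(M_t=j)\to1$ and $\mathbb P_k(M_t=j)\to0$. The latter sequence is eventually positive by (B), so it strictly decreases from $t$ to $t+1$ for infinitely many $t$. At each such $t$ the message $j$ is abandoned with positive probability, so $\mu_k(S_t)>0$. Along these $t$, (5.1) gives $\mu_j(S_t)/\mu_k(S_t)\to0$. Since $j$ was arbitrary, (4.1) holds. $\square$

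## 5.2 Learning: The Unbounded Likelihood Ratio Case

### 5.2.1 Learning in Probability

**Theorem 2.** *A myopic network with unbounded signals learns in probability.*

*Proof.* Fix $j$ and any set $S$ of signals. Apply Lemma 1 with $N=M_t$ and $E=\{M_t\ne j,\ X_{t+1}\in S\}$. By (A),
$$c\,\mathbb P_j(M_t\ne j)\,\mu_j(S)\ \le\ \mu_k(S)+2(\zeta_t-\zeta_{t+1}). \tag{5.2}$$
Taking $S=\varnothing$ shows that the nonnegative sequence $\zeta_t$ is nonincreasing, so $\zeta_t-\zeta_{t+1}\to0$. Hence, for every non-null $S$,
$$\limsup_{t\to\infty}\ \mathbb P_j(M_t\ne j)\ \le\ \frac{\mu_k(S)}{c\,\mu_j(S)}.$$
By (4.1), the right side can be made arbitrarily small. $\square$

This completes the proof of Theorems 1–4 of [Dia09].

### 5.2.2 Almost Sure Learning

Combining (5.1) and (5.2) gives more when the tails of the signals are regular. Put $G_j(u)=\mu_j(L_j\le u)$.

**Theorem 3.** *Suppose that the signals are unbounded and that, for some constant $C$,*
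$$G_j(2u)\le C\,G_j(u)\qquad\text{for } j=0,1\text{ and all sufficiently small }u>0. \tag{5.3}$$
*Then a myopic network learns almost surely.*

*Proof.* Fix $j$, let $S_t$ be as in Theorem 1, and put $e_t=\mathbb P_k(M_t=j)$. By Theorem 2 and (B), we have $e_t\to0$, and for large $t$ both $e_t>0$ and $\mathbb P_j(M_t=j)\ge1/2$. Consider only such $t$.

The derivation of (5.1) applies to every subset $S$ of $S_t$, and gives $\mu_j(S)\le(2e_t/c)\,\mu_k(S)$. Therefore $L_j\le2e_t/c$ almost everywhere on $S_t$, and
$$\mu_j(S_t)\le G_j(2e_t/c).$$

Next, use (5.2) with $j$ and $k$ interchanged and $S=\{L_j\le ce_t/2\}$. Its left side is at least $c\,e_t\,\mu_k(S)\ge2\mu_j(S)$. Subtracting $\mu_j(S)$ from both sides gives
$$G_j(ce_t/2)\le2(\zeta_t-\zeta_{t+1}).$$

Choose an integer $n$ with $2^n\ge4/c^2$. Applying (5.3) $n$ times, we obtain
$$\mu_j(S_t)\le2C^n(\zeta_t-\zeta_{t+1})$$
for all large $t$. Thus $\sum_t\mu_j(S_t)<\infty$. Under $\mathbb P_j$, the number of agents who abandon the message $j$ has finite expectation, and so is almost surely finite. Moreover, $M_t=j$ infinitely often almost surely, because $\mathbb P_j(M_t=j)\to1$. Hence $M_t=j$ for all large $t$, almost surely. $\square$

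**Example.** Let $\mu_0$ and $\mu_1$ have densities $2(1-x)$ and $2x$ on $(0,1)$. The signals are unbounded and $G_0(u)=G_1(u)=u^2/(1+u)^2$, so (5.3) holds with $C=4$. The network therefore learns almost surely, whatever the number of messages.

This confirms the conjecture in [Dia09, Section 5.2.2] that some unbounded signals give almost sure learning with three messages. The same section conjectures that almost sure learning fails with two messages for this example, which is taken from [LADO09]. (We read the distribution function $F_0$ there as $2x-x^2$, since $x-x^2$ is not a distribution function.) Theorem 3 disproves that conjecture.

Almost sure learning is weaker than a finite expected number of mistakes, a property studied for two actions by Rosenberg and Vieille [RV19]. The proof above sums only the probabilities of abandoning a correct message.

# 6 Conclusion

## 6.1 Research Summary

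In the model of Section 3, a myopic tandem network learns in probability exactly when its signals are unbounded in both directions. Both implications follow from the fact that no override can beat an optimal rule. Under the doubling condition (5.3), the same fact gives almost sure learning for unbounded signals.

## 6.2 Areas for Future Research

We have not characterized almost sure learning, and we do not address Dia's conjecture that it fails for some unbounded signals. It would also be interesting to see how much of the theory for general observation networks follows from Lemma 1 alone.
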